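\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Equilibrium Proof for Two-stage Intercept Function Bidding with Homogeneous Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bansal, Chen, You, and Mallada study a two-stage electricity market in which generators with quadratic costs bid the intercept of a supply function and inelastic loads bid quantities. For two or more homogeneous generators and no market power mitigation (MPM), they obtain a unique symmetric Nash equilibrium in closed form. We give a short, self-contained proof of this theorem. It rests on one observation: when costs are equal, a generator's day-ahead bid has no effect on the real-time price. Each optimality condition then takes one line, and adding the conditions solves the game. The argument also shows that the bids are global best responses and that no asymmetric pure-strategy equilibrium exists. An example shows that existence can fail when costs differ. For completeness, we derive the known equilibria under real-time and day-ahead MPM policies with exact default bids, and the resulting comparison of profits.
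\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{holesale} electricity is commonly traded first in a day-ahead market and then in a real-time market, and a large participant can influence the price in both. To judge a market power mitigation (MPM) policy, one has to know what strategic participants would do without it. Bansal, Chen, You, and Mallada~\cite{source} answer this question when generators bid the intercept of a supply function of fixed slope and loads divide a fixed demand between the stages. Their central result~\cite[Theorem~3]{source} gives the unique symmetric Nash equilibrium of the unmitigated, or \emph{standard}, market with at least two homogeneous generators. It is the benchmark for their conclusion that a day-ahead policy removes the generators' advantage.

The proof in~\cite[Appendix~C]{source} works with the intercepts and keeps unequal costs until late. It inserts the solution of the real-time subgame into a generator's profit and differentiates, which produces a six-line first-order condition with nested sums. It then imposes equal costs and equal bids, and solves seven relations simultaneously.

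In this paper, we avoid that computation. With equal costs, the real-time price depends on the day-ahead outcome only through the total demand left for real time, and this total is chosen by the loads. A generator bidding day-ahead therefore faces a constant real-time price. If it is viewed as choosing its dispatch, its optimality condition is a two-term formula for the price spread between the stages. A load's condition is a second such formula, and equating the two gives the equilibrium.

\vspace{.5ex}
\noindent\textbf{Contributions:} All results concern pure strategies, quadratic costs, and at least two generators.
\begin{enumerate}
\item \emph{Standard Market:} We give a short proof of \cite[Theorem~3]{source} for homogeneous generators, arbitrary loads, and arbitrary positive slopes. Symmetry is a conclusion of the proof, so uniqueness holds among all bid profiles. The proof also verifies the concavity of a generator's day-ahead problem, which is not checked in~\cite{source}. An example with unequal costs shows that concavity and existence can both fail.
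\item \emph{MPM Policies:} So that the policy comparison is self-contained, we derive the equilibria under both default-bid policies, with possibly unequal costs that the operator knows exactly. These two arguments are condensed versions of those in~\cite{source}, and we claim no novelty for them.
\end{enumerate}

\vspace{.5ex}
\noindent\textbf{Related Work:} The model and the equilibrium formulas are due to~\cite{source} and, for the day-ahead policy, to~\cite{eenergy}. Two-stage markets in which generators bid slopes are analyzed in~\cite{you,slope}. The study of default bids continues in the thesis~\cite{thesis} and the article~\cite{ejor}. Our comparison of proofs is with~\cite{source}; we have not examined the proofs in those two later works.

The tools we use are classical. Letting a bidder choose a point on its residual demand curve is the method of Klemperer and Meyer~\cite{km}. Solving a forward market backward, with profit split into a spot part and a gain on the forward position, follows Allaz and Vila~\cite{av}. Green~\cite{green} noted a related decoupling for linear supply functions, where a firm's contracts leave its rival's spot schedule unchanged. The single-stage game with fixed slopes was solved by Chen et al.~\cite{chen}. Our Lemma~\ref{lem:rt} is the optimality condition behind \cite[Theorem~2]{source} and is proved again here. The price identity~\eqref{eq:key} is the equal-cost case of a formula in \cite[Appendix~C]{source}. What we add is its use before any day-ahead derivative is taken.

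\vspace{.5ex}
\noindent\textbf{Paper Organization:} Section~\ref{sec:model} sets up the game. Section~\ref{sec:std} states the main theorem, Section~\ref{sec:mpm} treats the two policies, and Section~\ref{sec:analysis} compares the outcomes. Section~\ref{sec:concl} concludes. The proofs are in the appendices, and the main proof consists of Appendices~\ref{app:rt} and~\ref{app:std}.

\subsubsection*{Notation}
A superscript $v\in\{d,r\}$ marks the day-ahead or real-time stage. We write $n=|\mathcal G|$ and $m=|\mathcal L|$ for the numbers of generators and loads. Throughout, $n\ge2$ and $m\ge1$.

\section{Market Model}\label{sec:model}

This section recalls the model of~\cite{source}. All bids, dispatches, and allocations range over $\mathbb R$.

\subsection{Social Planner Problem}

Generator $j\in\mathcal G$ produces $g_j=g_j^d+g_j^r$ at cost $c_jg_j^2/2$, where $c_j>0$. Load $l\in\mathcal L$ has a fixed demand $d_l=d_l^d+d_l^r\ge0$. Put $d^v=\sum_l d_l^v$, $d=d^d+d^r$, and
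\begin{equation}
S:=\sum\nolimits_j c_j^{-1},\qquad \lambda^*:=d/S .
\end{equation}
By the Cauchy--Schwarz inequality, the least cost of producing $d$ is $\lambda^*d/2$, attained at $g_j=\lambda^*/c_j$. At the competitive price $\lambda^*$, the loads pay $\lambda^*d$ in total and the generators' total profit is $\lambda^*d/2$.

\subsection{Two-stage Market Mechanism}

Stage $v$ has a fixed slope $b^v>0$. Generator $j$ bids an intercept $\beta_j^v$, and the price $\lambda^v$ and dispatch are determined by
\begin{equation}\label{eq:clear}
g_j^v=b^v\lambda^v-\beta_j^v,\qquad \sum\nolimits_j g_j^v=d^v .
\end{equation}
In particular,
\begin{equation}\label{eq:price}
\lambda^v=\frac{d^v+\sum_j\beta_j^v}{nb^v}.
\end{equation}
Conversely, any price, together with any dispatch that sums to $d^v$, comes from exactly one vector of intercepts. We may therefore describe bids by the price and dispatch they produce.

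\subsection{Participant Behavior}

Let $\delta:=\lambda^d-\lambda^r$ be the price spread. Generator $j$ maximizes its revenue $\lambda^dg_j^d+\lambda^rg_j^r$ less its cost, that is,
\begin{equation}\label{eq:profit}
\pi_j=\delta g_j^d+\lambda^rg_j-\frac{c_j}{2}g_j^2 .
\end{equation}
Load $l$ minimizes its payment
\begin{equation}\label{eq:payment}
\rho_l=\lambda^dd_l^d+\lambda^rd_l^r .
\end{equation}

Fix all bids in stage $v$ except $\beta_j^v$. By~\eqref{eq:price}, generator $j$ can reach each real price with exactly one bid. By~\eqref{eq:clear}, it then supplies the residual demand
\[
g_j^v=d^v+\sum\nolimits_{k\ne j}\beta_k^v-(n-1)b^v\lambda^v .
\]
Choosing $\beta_j^v$ is thus the same as choosing $g_j^v\in\mathbb R$. Each additional unit lowers the price of that stage by
\begin{equation}\label{eq:impact}
p:=\frac{1}{(n-1)b^d}\quad\text{or}\quad q:=\frac{1}{(n-1)b^r},
\end{equation}
in the day-ahead or real-time market, respectively.

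\subsection{Market Equilibrium}

Generators and loads choose $\beta_j^d$ and $d_l^d$ simultaneously, which fixes $d_l^r=d_l-d_l^d$. Having seen the outcome, the generators choose $\beta_j^r$ simultaneously. As in~\cite{source}, the game is solved backward.

\begin{definition}\label{def:eq}
A (two-stage Nash) equilibrium is a subgame perfect equilibrium in pure strategies. That is, the real-time bids form a Nash equilibrium after every day-ahead outcome, and no participant who anticipates this response gains by changing its day-ahead bid. The equilibrium is symmetric if, along its path, all generators make the same bid in each stage.
\end{definition}

\section{Equilibrium in Standard Market}\label{sec:std}

We begin with the real-time stage and then solve the full game.

\subsection{Real-time Subgame}

\begin{lemma}\label{lem:rt}
Let $n\ge2$. After any day-ahead outcome, the real-time subgame has exactly one Nash equilibrium in pure strategies. It is determined by $\sum_jg_j^r=d^r$ and
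\begin{equation}\label{eq:rt}
\lambda^r=c_jg_j+qg_j^r,\quad\forall j\in\mathcal G .
\end{equation}
\end{lemma}

See Appendix~\ref{app:rt} for the proof. When $c_j=c$ for all $j$, adding the equations~\eqref{eq:rt} gives
\begin{equation}\label{eq:key}
n\lambda^r=cd+qd^r .
\end{equation}
This identity holds after every day-ahead outcome, symmetric or not, and no generator's bid appears on its right-hand side.

\subsection{Nash Equilibrium}

\begin{theorem}\label{thm:std}
Let $n\ge2$ and $c_j=c$ for all $j\in\mathcal G$. Put
\[
\theta:=\frac{q}{c+q},\qquad K:=(1+m\theta)q+(n+m-1)p .
\]
The standard market has exactly one equilibrium. It is symmetric, and for all $j\in\mathcal G$, $l\in\mathcal L$, and $v\in\{d,r\}$,
\begin{subequations}\label{eq:std}
\begin{align}
&d^d=\frac{(1+m\theta)q}{K}\,d,\quad d^r=\frac{(n+m-1)p}{K}\,d,\label{eq:std.a}\\
&d_l^d=\frac{qd_l+\theta qd^r-pd^d}{q+(n-1)p},\quad d_l^r=d_l-d_l^d,\label{eq:std.b}\\
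&\lambda^r=\frac{cd+qd^r}{n},\quad \lambda^d=\lambda^r+\frac{pd^d-\theta qd^r}{n},\label{eq:std.c}\\
&g_j^v=\frac{d^v}{n},\quad \beta_j^v=b^v\lambda^v-\frac{d^v}{n}.\label{eq:std.d}
\end{align}
\end{subequations}
\end{theorem}

The proof is in Appendix~\ref{app:std}. The next corollary writes the same equilibrium in the form used in~\cite{source}.

\begin{corollary}\label{cor:form}
Under the assumptions of Theorem~\ref{thm:std}, put $A:=b^rc+\frac1{n-1}$, $B:=b^rc+\frac{m+1}{n-1}$, and $D:=b^dB+b^rA(n+m-1)$. Then $d^d=b^dBd/D$ and
\begin{subequations}\label{eq:form}
\begin{align}
\beta_j^d&=\frac{b^dc}{n}d+\frac{A-1}{B}\,\frac{m+1}{n(n-1)}d^d,\label{eq:form.a}\\
\beta_j^r&=\frac{b^rc}{n}d-\frac{n-2}{n(n-1)}d^r,\label{eq:form.b}\\
d_l^d&=\frac{b^dd_l+\theta b^dd^r-b^rd^d}{b^d+(n-1)b^r},\label{eq:form.c}\\
\lambda^d&=(1+\theta)\frac{cd}{n}+\theta\Big[\Big(\frac{b^r}{b^d}-1\Big)c+p\Big]\frac{d^d}{n},\label{eq:form.d}\\
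\lambda^r&=\lambda^d+\frac{(1-A)\,d}{n(n-1)D}.\label{eq:form.e}
\end{align}
\end{subequations}
\end{corollary}

Appendix~\ref{app:form} carries out the substitution. Since $A-1=b^rc-\frac{n-2}{n-1}$ and $\theta=1/(1+b^rc(n-1))$, these are the formulas of \cite[Theorem~3 and Corollary~1]{source}.

Although the restriction to symmetric bids is unnecessary, the assumption of equal costs cannot simply be dropped.

\begin{proposition}\label{prop:het}
Let $n=2$, $c_1=1/3$, $c_2=3$, $b^d=4$, and $b^r=1$. For any loads, the standard market has no equilibrium in the sense of Definition~\ref{def:eq}.
\end{proposition}

The proof is in Appendix~\ref{app:het}. In this example a day-ahead sale by the cheaper generator does lower the real-time price. The generator can then earn an unbounded profit by selling day-ahead and buying back in real time.

\section{Equilibrium in Market with an MPM Policy}\label{sec:mpm}

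Under the policies of~\cite{source}, the operator replaces the generators' bids in one stage by their exact marginal costs. The other stage is unchanged. In this section the costs $c_j$ may differ.

\subsection{Real-time MPM Policy}

This policy imposes $c_jg_j=\lambda^r$ for all $j$.

\begin{theorem}[{\cite[Theorem~5]{source}}]\label{thm:rtmpm}
For $n\ge2$, the market with a real-time MPM policy has exactly one equilibrium. For all $j$ and $l$,
\begin{subequations}
\begin{align}
&\lambda^d=\lambda^r=\lambda^*,\quad d_l^d=0,\quad d_l^r=d_l,\\
&g_j^d=0,\quad g_j^r=\lambda^*/c_j,\quad \beta_j^d=b^d\lambda^* .
\end{align}
\end{subequations}
\end{theorem}

See Appendix~\ref{app:rtmpm} for the proof.

\subsection{Day-ahead MPM Policy}

This policy imposes $c_jg_j^d=\lambda^d$ for all $j$, so only the loads act in the first stage. Put $T:=\sum_j(c_j+q)^{-1}$ and $\tau:=T/S\in(0,1)$.

\begin{theorem}[{\cite{eenergy}, \cite[Theorem~7]{source}}]\label{thm:dampm}
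For $n\ge2$, the market with a day-ahead MPM policy has exactly one equilibrium. For all $j$ and $l$,
\begin{subequations}\label{eq:da}
\begin{align}
&d_l^r=\tau\Big(d_l-\frac{d}{m+1}\Big),\quad d_l^d=d_l-d_l^r,\label{eq:da.a}\\
&\lambda^d=\Big(1-\frac{\tau}{m+1}\Big)\lambda^*,\quad \lambda^r=\lambda^d+\frac{\lambda^*}{m+1},\label{eq:da.b}\\
&g_j^d=\frac{\lambda^d}{c_j},\quad g_j^r=\frac{\lambda^r-\lambda^d}{c_j+q},\quad \beta_j^r=b^r\lambda^r-g_j^r.\label{eq:da.c}
\end{align}
\end{subequations}
\end{theorem}

See Appendix~\ref{app:dampm} for the proof. Equation~(32c) of~\cite{source} lists a day-ahead intercept, apparently by a misprint, since none is used under this policy. We give the real-time intercept in its place. All prices and quantities agree with~\cite{source}.

\section{Market Analysis}\label{sec:analysis}

Theorems~\ref{thm:std} and~\ref{thm:dampm} give the policy conclusion of~\cite{source}.

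\begin{corollary}\label{cor:compare}
Let $n\ge2$ and $d>0$. At the equilibrium of the standard market with homogeneous generators, total payment and total profit are strictly above their competitive values $\lambda^*d$ and $\lambda^*d/2$. At the equilibrium under the day-ahead MPM policy, with any $c_j>0$, both are strictly below those values.
\end{corollary}

The proof is in Appendix~\ref{app:compare}.

\section{Conclusions}\label{sec:concl}

With two or more homogeneous generators, day-ahead intercept bids cannot move the real-time price. Using this fact first reduces the standard market to two linear expressions for the price spread, one from the generators and one from the loads. They give existence, symmetry, and uniqueness of the pure-strategy equilibrium, along with the closed form of~\cite{source}. With unequal costs the real-time price can respond to a generator's day-ahead bid, and such an equilibrium need not exist.

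\begin{thebibliography}{10}

\bibitem{source}
R.~K. Bansal, Y.~Chen, P.~You, and E.~Mallada, ``Intercept function and quantity bidding in two-stage electricity market with market power mitigation,'' arXiv:2308.05570, Aug. 2023.

\bibitem{eenergy}
R.~K. Bansal, Y.~Chen, P.~You, and E.~Mallada, ``Equilibrium analysis of electricity markets with day-ahead market power mitigation and real-time intercept bidding,'' in \emph{Proc. 13th ACM Int. Conf. Future Energy Systems (e-Energy)}, 2022, pp. 47--62.

\bibitem{you}
P.~You, M.~A. Fernandez, D.~F. Gayme, and E.~Mallada, ``Mixed supply function and quantity bidding in two-stage settlement markets,'' preprint, 2026.

\bibitem{slope}
R.~K. Bansal, Y.~Chen, P.~You, and E.~Mallada, ``Market power mitigation in two-stage electricity markets with supply function and quantity bidding,'' arXiv:2301.04267, 2023.

\bibitem{thesis}
R.~K. Bansal, ``Efficiency and market power in electricity markets with inelastic demand, energy storage, and hybrid energy resources,'' Ph.D. dissertation, Johns Hopkins University, 2023.

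\bibitem{ejor}
R.~K. Bansal, Y.~Chen, P.~You, and E.~Mallada, ``Counterfactual analysis of default bid market power mitigation strategies in two-stage electricity markets,'' \emph{European Journal of Operational Research}, 2025.

\bibitem{km}
P.~D. Klemperer and M.~A. Meyer, ``Supply function equilibria in oligopoly under uncertainty,'' \emph{Econometrica}, vol.~57, no.~6, pp. 1243--1277, 1989.

\bibitem{av}
B.~Allaz and J.-L. Vila, ``Cournot competition, forward markets and efficiency,'' \emph{Journal of Economic Theory}, vol.~59, no.~1, pp. 1--16, 1993.

\bibitem{green}
R.~Green, ``The electricity contract market in England and Wales,'' \emph{Journal of Industrial Economics}, vol.~47, no.~1, pp. 107--124, 1999.

\bibitem{chen}
Y.~Chen, S.~Mei, F.~Zhou, S.~H. Low, W.~Wei, and F.~Liu, ``An energy sharing game with generalized demand bidding: Model and properties,'' arXiv:1904.07829, 2019.

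\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:rt}}\label{app:rt}

Let generator $j$ choose $g_j^r$, with the other bids fixed. By~\eqref{eq:impact}, its profit has derivative $\lambda^r-qg_j^r-c_jg_j$ and second derivative $-2q-c_j<0$. Hence~\eqref{eq:rt} is necessary and sufficient for a Nash equilibrium. It can be written as
\begin{equation}\label{eq:gr}
g_j^r=\frac{\lambda^r-c_jg_j^d}{c_j+q}.
\end{equation}
The right-hand side is affine and strictly increasing in $\lambda^r$, so exactly one price gives $\sum_jg_j^r=d^r$. \qed

\section{Proof of Theorem~\ref{thm:std}}\label{app:std}

\emph{Generators.} Let generator $j$ raise $g_j^d$, with the other day-ahead bids fixed. Then $\lambda^d$ falls at rate $p$, while $\lambda^r$ is constant by~\eqref{eq:key}. By~\eqref{eq:gr}, the total output $g_j$ rises at rate $\theta$. The profit~\eqref{eq:profit} therefore has derivative $\delta-pg_j^d+\theta(\lambda^r-cg_j)$ and second derivative $-2p-c\theta^2<0$. In view of~\eqref{eq:rt}, the bid is a best response if and only if
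\begin{equation}\label{eq:gen}
\delta=pg_j^d-\theta qg_j^r .
\end{equation}

\emph{Loads.} Let load $l$ raise $d_l^d$, with the other day-ahead bids fixed. Then $\lambda^d$ rises at rate $(n-1)p/n$ by~\eqref{eq:price}, and $\lambda^r$ falls at rate $q/n$ by~\eqref{eq:key}. The payment~\eqref{eq:payment} has second derivative $2((n-1)p+q)/n>0$. The bid is thus a best response if and only if the first derivative vanishes, that is,
\begin{equation}\label{eq:load}
n\delta=qd_l^r-(n-1)pd_l^d .
\end{equation}

\emph{Uniqueness.} By~\eqref{eq:gr}, the right-hand side of~\eqref{eq:gen} is the same strictly increasing function of $g_j^d$ for every $j$. In equilibrium, all $g_j^d$ are therefore equal, and so are all $g_j^r$. This gives~\eqref{eq:std.d}. Summing~\eqref{eq:gen} over $j$ and averaging~\eqref{eq:load} over $l$ gives
\begin{equation}\label{eq:spread}
pd^d-\theta qd^r=n\delta=\frac{qd^r-(n-1)pd^d}{m}.
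\end{equation}
Hence
\begin{equation}\label{eq:ratio}
(n+m-1)pd^d=(1+m\theta)qd^r,
\end{equation}
which with $d^d+d^r=d$ is~\eqref{eq:std.a}. The first equality in~\eqref{eq:spread} turns~\eqref{eq:load} into~\eqref{eq:std.b}, and together with~\eqref{eq:key} it gives~\eqref{eq:std.c}.

\emph{Existence.} Define the day-ahead bids by~\eqref{eq:std}, and let real-time play follow Lemma~\ref{lem:rt}. By~\eqref{eq:ratio}, the numerators in~\eqref{eq:std.b} sum to $(q+(n-1)p)d^d$, so the loads' bids do add up to $d^d$. By~\eqref{eq:clear}, \eqref{eq:key}, and~\eqref{eq:gr}, the two stages then clear at the stated prices and dispatch. Finally, \eqref{eq:std.c} and~\eqref{eq:std.d} give~\eqref{eq:gen}, while \eqref{eq:std.b} and~\eqref{eq:std.c} give~\eqref{eq:load}. Every bid is therefore a best response. \qed

\section{Proof of Corollary~\ref{cor:form}}\label{app:form}

The definitions give
\begin{gather*}
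b^dp=b^rq=A\theta=\tfrac1{n-1},\qquad (1-\theta)q=\theta c,\\
A(1+m\theta)=B,\qquad AK=(n-1)pqD .
\end{gather*}
The formula for $d^d$ and~\eqref{eq:form.b} follow at once from~\eqref{eq:std}. For~\eqref{eq:form.c}, multiply the numerator and denominator in~\eqref{eq:std.b} by $b^d/q=b^r/p$. Next, \eqref{eq:std.c} gives
\begin{equation}\label{eq:ld}
n\lambda^d=cd+pd^d+(1-\theta)qd^r .
\end{equation}
The right-hand side equals $(1+\theta)cd+(p-\theta c)d^d$, and $p=\theta(p+cb^r/b^d)$. This is~\eqref{eq:form.d}. By~\eqref{eq:std.a} and~\eqref{eq:std.c},
\[
n(\lambda^r-\lambda^d)=\frac{(n-1)\theta-1}{K}\,pqd=\frac{(1-A)\,d}{(n-1)D},
\]
which is~\eqref{eq:form.e}. Lastly, \eqref{eq:std.d}, \eqref{eq:ld}, and~\eqref{eq:ratio} give
\begin{align*}
n\beta_j^d-b^dcd&=\Big[\frac{(1-\theta)(n+m-1)}{1+m\theta}-(n-2)\Big]\frac{d^d}{n-1}\\
&=\frac{1-(n-1)\theta}{1+m\theta}\,\frac{m+1}{n-1}\,d^d .
\end{align*}
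The first fraction in the last line is $(A-1)/B$, which proves~\eqref{eq:form.a}. \qed

\section{Proof of Proposition~\ref{prop:het}}\label{app:het}

Here $p=1/4$ and $q=1$. From any day-ahead bids, let generator~1 raise $g_1^d$ by $t$. Then $g_2^d$ falls by $t$ and $\lambda^d$ falls by $t/4$. The equations of Lemma~\ref{lem:rt} remain true if $(\lambda^r,g_1^r,g_2^r)$ changes by $(-t/2,-5t/8,5t/8)$, so this is the real-time response. The profit $\lambda^dg_1^d+\lambda^rg_1^r-g_1^2/6$ is then a quadratic in $t$ with leading coefficient
\[
-\frac14+\frac12\cdot\frac58-\frac16\Big(\frac38\Big)^2=\frac5{128}>0 .
\]
It is unbounded above, so generator~1 has no best response. \qed

\section{Proof of Theorem~\ref{thm:rtmpm}}\label{app:rtmpm}

The policy and $\sum_jg_j=d$ fix $\lambda^r=\lambda^*$ and $g_j=\lambda^*/c_j$. Up to constants, $\pi_j=\delta g_j^d$ and $\rho_l=\delta d_l^d$. By~\eqref{eq:impact} and~\eqref{eq:price}, these are strictly concave and strictly convex, respectively, in the participant's own quantity. The bids thus form an equilibrium if and only if $g_j^d=\delta/p$ and $d_l^d=-nb^d\delta$ for all $j$ and $l$. These quantities balance if and only if $n\delta/p=-mnb^d\delta$, that is, $\delta=0$. The stated values follow. \qed

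\section{Proof of Theorem~\ref{thm:dampm}}\label{app:dampm}

The policy gives $\lambda^d=d^d/S$ and, with~\eqref{eq:gr}, it gives~\eqref{eq:da.c}. Summing $g_j^r$ over $j$ yields $\lambda^r-\lambda^d=d^r/T$. Hence
\[
\rho_l=\frac{(d-d^r)\,d_l}{S}+\frac{d^rd_l^r}{T}.
\]
With the other loads' bids fixed, this has second derivative $2/T>0$ in $d_l^r$. The equilibria are therefore the solutions of $d_l^r+d^r=\tau d_l$, $l\in\mathcal L$. Summing forces $d^r=\tau d/(m+1)$ and hence~\eqref{eq:da.a}, which does solve the system. Inserting $d^r$ into the two price formulas gives~\eqref{eq:da.b}. \qed

\section{Proof of Corollary~\ref{cor:compare}}\label{app:compare}

Total profit is total payment less total cost. In the standard market, $d^d,d^r>0$ by~\eqref{eq:std.a}, so both prices exceed $\lambda^*=cd/n$ by~\eqref{eq:key} and~\eqref{eq:ld}. The payment thus exceeds $\lambda^*d$, while the cost is $\lambda^*d/2$ because $g_j=d/n$.

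Under the day-ahead policy, \eqref{eq:da} gives the total payment
\[
\lambda^dd+(\lambda^r-\lambda^d)d^r=\Big(1-\frac{m\tau}{(m+1)^2}\Big)\lambda^*d<\lambda^*d .
\]
The cost is at least $\lambda^*d/2$, so the profit is below $\lambda^*d/2$. \qed

\end{document}
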